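# A SHARP THRESHOLD FOR CO-ADAPTED COUPLINGS OF THE KNAPSACK MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Löwe and Meise used a coupling, and a distance contracted by it, to prove that the knapsack Markov chain mixes rapidly if any $\alpha n$ of the $n$ items fit, for a fixed $\alpha>1/2$. We show that $1/2$ is the exact limit of co-adapted coupling. For every $\alpha<1/2$ there are knapsacks satisfying the same condition on which every co-adapted coupling needs $\exp(n^{c})$ steps to meet from most pairs of starting points, where $c=c(\alpha)>0$. On these knapsacks no distance is contracted in one step at a rate better than $\exp(-n^c)$, although the chain is known to mix in polynomial time. At $\alpha=1/2$ polynomial time suffices, and every knapsack has a co-adapted coupling with expected meeting time at most $\exp(n^{3/4+o(1)})$.

## 1. Introduction and Results

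Given $n$ items with positive integer weights $a_1,\dots,a_n$ and a capacity $b\in\mathbb N$, let $X=\{x\in\{0,1\}^n: a\cdot x\le b\}$ be the set of admissible packings. The knapsack Markov chain $(Y_t)$ holds with probability $1/2$. Otherwise it switches the status of a uniformly chosen item, provided the result is admissible. With addition modulo 2, its transition matrix is therefore

$$Q(x,x+e_i)=\frac1{2n}\qquad\text{if } x+e_i\in X, \tag{1}$$

with the remaining mass on the diagonal. The chain is reversible for the uniform measure $\pi$ on $X$. We write $\lambda_1$ for its spectral gap.

Löwe and Meise [10] studied this chain under the following condition, which we state for a general parameter $\alpha\in[0,1]$.

**Assumption 1.1.** *Every set of at most $\alpha n$ items is an admissible packing.*

For $\alpha>1/2$ they proved $\lambda_1\ge c/(n\log n)$ by combining a coupling with a martingale argument, and they conjectured that $1/n$ is the right order. They also pointed out that approximate counting would require the treatment of smaller knapsacks.

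Both questions have been answered by other methods. Mathieu [11] obtained the order $1/n$. For general monotone sets of positive density, Fei and Ferreira Pinto [6] proved that the gap has this order, and Chen [5] proved mixing in $O(n\log n)$ steps. For arbitrary knapsacks, Morris and Sinclair [12] used multicommodity flows to bound the mixing time by $O(n^{9/2+\eta})$ for every $\eta>0$. We only need the following consequence of their theorem: there is an absolute constant $C$ such that, for every knapsack with $n\ge2$ items,

$$\|Q^t(x,\cdot)-\pi\|_{TV}\le 2^{-n-1}\qquad\text{for all } x\in X,\ t\ge n^C. \tag{2}$$

These results leave open whether coupling itself can reach smaller knapsacks. Is the restriction on $\alpha$ in [10] caused by the particular coupling and distance chosen there, or is there a real obstruction?

Let us make the question precise. A *co-adapted coupling* is a pair of processes $(Y_t,Y_t')$, adapted to a filtration $(\mathcal F_t)$, such that given $\mathcal F_t$ the laws of $Y_{t+1}$ and $Y'_{t+1}$ are $Q(Y_t,\cdot)$ and $Q(Y'_t,\cdot)$. The joint step may depend on the whole past and on additional randomness. Its *meeting time* is $\tau=\inf\{t:Y_t=Y_t'\}$.

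A *distance* is any function $d:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. The *distance method* of [10], which goes back to Chen and Wang [4], looks for a distance $d$ and a coupling kernel $\widetilde Q$ of $Q$ with itself such that

$$\widetilde Qd\le(1-\kappa)\,d, \tag{3}$$

and concludes that $\lambda_1\ge\kappa$. Let $\gamma(X)$ be the supremum of all $\kappa\in[0,1]$ for which (3) can be achieved. Let $\gamma_n(\alpha)$ be the minimum of $\gamma(X)$ over all knapsacks with $n$ items that satisfy Assumption 1.1.

**Theorem 1.2.** *Fix $\alpha\in[0,1]$. The following hold for large $n$.*

a) *If $\alpha>1/2$, then $\gamma_n(\alpha)=(1+o(1))/n$.*

b) *If $\alpha=1/2$, then $\gamma_n(\alpha)\ge n^{-C}$. Moreover, every knapsack satisfying Assumption 1.1 has a co-adapted coupling with $E\tau\le n^C$ from all pairs of starting points.*

c) *If $\alpha<1/2$, then for some $c=c(\alpha)>0$,*
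$$\exp(-n^{3/4+o(1)})\le\gamma_n(\alpha)\le\exp(-n^{c}).$$

Parts a) and b) are elementary. Part c) follows from the next two theorems, the first of which is our main result.

**Theorem 1.3.** *Let $0\le\alpha<1/2$ and $\varepsilon>0$. There is $c=c(\alpha,\varepsilon)>0$ such that for every large $n$ there is a knapsack with $n$ items that satisfies Assumption 1.1, has $\max_i a_i\le\min\{n,(1+\varepsilon)\min_i a_i\}$, and has the following properties.*

(i) *For all $(x,y)$ outside a set of $\pi\otimes\pi$-measure at most $\exp(-n^c)$, every co-adapted coupling started in $(x,y)$ satisfies*
$$P\big(\tau\le\exp(n^c)\big)\le\exp(-n^c).$$

(ii) $\gamma(X)\le\exp(-n^c)$.

**Theorem 1.4.** *There is an absolute constant $C$ such that every knapsack with $n\ge2$ items has, from every pair of starting points, a co-adapted coupling with $E\tau\le\exp(Cn^{3/4}\log^6n)$. Moreover, $\gamma(X)\ge\exp(-Cn^{3/4}\log^6 n)$.*

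**Remark 1.5.**

1. The closest earlier result is due to Kumar and Ramesh [9]. They showed that Markovian couplings of the Jerrum–Sinclair chain on matchings can need exponential time on graphs where that chain mixes rapidly. We borrow their general plan of finding a region near the diagonal in which every coupling drifts away from it. Our mechanism for the drift is different and comes from the arithmetic of the weights. Burdzy and Kendall [3] study when Markovian couplings attain the spectral gap, and the survey [7] discusses both [9] and [12]. We know of no earlier superpolynomial lower bound for couplings of the knapsack chain.

2. On the knapsacks of Theorem 1.3, one-step path coupling [2] cannot give an inverse polynomial contraction rate in any metric, and every metric has Ollivier curvature [14] at most $\exp(-n^c)$. A representation of $Q$ by i.i.d. random maps induces a co-adapted coupling. Hence coupling from the past [15], with any such representation, must go back $\exp(n^c)$ steps with high probability.

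3. Theorem 1.3 does not cover couplings that look into the future, and by (2) it cannot cover all of them. Our exponent $c$ is very small and tends to $0$ as $\alpha\uparrow1/2$. We do not determine the true exponent in Theorem 1.2 c).

Theorem 1.3 is proved in Section 2, and the couplings are constructed in Section 3. The Appendix contains the choice of the weights. Throughout, $n$ is assumed to be large.

## 2. Proof of Theorem 1.3

Write $s(x)=b-a\cdot x$ for the *slack* of a packing. Our items will fall into $m$ classes, with a common weight $w_j$ in class $j$. We follow the difference $Z_t\in\mathbb Z^m$ of the class counts of the two chains. Their slacks differ by $Z_t\cdot w$.

If $Z_t\cdot w\neq0$, an item occasionally fits into one knapsack but not into the other, and this usually creates a disagreement in a new class. At the same time every single coordinate of $Z_t$ is almost a martingale, whatever the coupling does. If $Z_t\cdot w=0$, the coupling can wait for a disagreement to disappear. But the solutions of $z\cdot w=0$ will be far apart, so that reaching the next one costs more than was gained. We will express all this by one potential function.

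We begin with a quantitative form of exponential tilting, valid for every knapsack. For $\theta\ge0$ let $\mu_\theta$ be the product measure on $\{0,1\}^n$ proportional to $e^{-\theta a\cdot x}$.

**Lemma 2.1.** *If $\mu=\mu_\theta$ and $\mu(X)<1$, then for all $x\in X$,*
$$\pi(x)\le\frac{n}{\mu(X)(1-\mu(X))}\,e^{-\theta s(x)}\mu(x).$$

*Proof.* We have $\pi(x)=e^{-\theta s(x)}\mu(x)/\Sigma$, where $\Sigma=\sum_{x\in X}e^{-\theta s(x)}\mu(x)$. Take two independent samples from $\mu$ and turn the first into the second, one coordinate at a time. With probability $\mu(X)(1-\mu(X))$ we start inside $X$ and end outside. So for some $i$ the $i$-th step leaves $X$ with probability at least $\mu(X)(1-\mu(X))/n$. This requires the current slack to lie in $[0,a_i)$ and the new bit to be $1$. The probability of that is at most $e^{-\theta a_i}\mu(0\le s<a_i)\le\Sigma$. □

**The knapsack.** By decreasing $\varepsilon$ we may assume that $\varepsilon<1/10$ and $\alpha(1+\varepsilon)(1+e^{2\varepsilon})<1$. In this section and in the Appendix, $c$ and $C$ denote positive constants depending only on $\varepsilon$. Fix the constants
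$$C_0=400\varepsilon^{-2},\qquad \beta=\frac1{100C_0},\qquad h=\lceil e^{7/\beta}\rceil,\qquad H=2h+8,$$
and put
$$L=\lfloor n^{1/(120(H+2))}\rfloor,\quad m=L^6,\quad T=L^2,\quad D=m^{H+1},\quad M=\lceil 2mD/\varepsilon\rceil,\quad\theta=\varepsilon/M .$$
Note that $M\le3mD/\varepsilon\le Cn^{1/20}$ and $T/m=L^{-4}$. On $\mathbb Z^m$ the symbol $\|\cdot\|$ denotes the $\ell^1$-norm.

For integers $w_1,\dots,w_m\in[M,(1+\varepsilon)M]$ let $p_j=1/(1+e^{\theta w_j})\in[1/3,1/2]$. Define a Markov chain $K$ on $\{0,1,2,\dots\}$, the *ideal slack*, as follows. For each $j$, it jumps from $s$ to $s+w_j$ with probability $p_j/(2m)$; we call this move "remove $j$". If $s\ge w_j$, it jumps to $s-w_j$ with probability $(1-p_j)/(2m)$; we call this move "add $j$". Otherwise it holds. This chain is reversible for
$$\rho(s)=(1-e^{-\theta})e^{-\theta s}.$$

**Lemma 2.2.** *The integers $w_j\in[M,(1+\varepsilon)M]$ can be chosen so that*

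- (W1) $|w_i-w_j|\ge D$ *for* $i\ne j$;
- (W2) $v\cdot w\neq0$ *for all* $v\in\mathbb Z^m$ *with* $0<\|v\|\le H$;
- (W3) $\|K^T(s,\cdot)-\rho\|_{TV}\le M^{-3}$ *for all* $s\le LM$.

The proof is in the Appendix. Split the items into $m$ classes of sizes $n_j\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$, and give the items of class $j$ the weight $w_j$. Let $\mu=\mu_\theta$, and let $b$ be the least integer with $\mu(a\cdot x\le b)\ge1/6$. By Chebyshev's inequality,
$$b\ge \frac{nM}{1+e^{2\varepsilon}}-CM\sqrt n\ \ge\ \alpha n(1+\varepsilon)M .$$
So Assumption 1.1 holds, and the weights are as required in Theorem 1.3. No value of $a\cdot x$ has $\mu$-probability above $2/3$. Hence $\mu(X)\le5/6$, and Lemma 2.1 gives $\pi\le8n\,e^{-\theta s}\mu$.

Let $N_j(x)$ be the number of items of class $j$ in $x$, and let $N=(N_1,\dots,N_m)$. Define
$$G=\{x\in X:\ s(x)\le LM\ \text{ and }\ |N_j(x)-n_jp_j|\le n^{2/3}\text{ for all }j\}.$$
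Under $\mu$ the $N_j$ are independent binomial variables, with atoms of size at most $C\sqrt{m/n}$. Together with Hoeffding's inequality this gives
$$\pi(X\setminus G)\le8n\big(e^{-\varepsilon L}+2me^{-2n^{1/3}}\big)\le e^{-\varepsilon L/2}, \tag{4}$$
$$\pi\otimes\pi\big(\|N(x)-N(y)\|\le L^2\big)\le8n\big(CL^2\sqrt{m/n}\big)^m\le e^{-L}. \tag{5}$$

Start the knapsack chain in $x\in G$. It removes an item of class $j$ with probability $N_j/(2n)$. If the slack is at least $w_j$, it adds one with probability $(n_j-N_j)/(2n)$. During the first $T+1$ steps these probabilities are within $2n^{-1/3}$ of those of $K$. So the two sequences of moves can be made to agree, except with probability $4m(T+1)n^{-1/3}\le M^{-3}$.

For a set $A$ of pairs (slack, move), let $\rho(A)$ be its probability in a stationary step of $K$. Let $\chi_t$ be the indicator that the pair formed by $s(Y_t)$ and the move from $Y_t$ to $Y_{t+1}$ lies in $A$. By (W3),
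$$|E_x\chi_T-\rho(A)|\le M^{-2}\qquad\text{for all }x\in G. \tag{6}$$

**One jump of the difference.** Consider any co-adapted coupling started in $(x,y)\in G\times G$. Put
$$Z_t=N(Y_t)-N(Y'_t),\qquad z=Z_0,\qquad\delta=z\cdot w=s(y)-s(x).$$
Let $\zeta$ be the first time at which one of the chains is outside $G$. The empty packing is not in $G$, so $E\zeta<\infty$. Define
$$\sigma=\zeta\wedge\inf\{t:Z_t\ne z\},\qquad\Delta=Z_\sigma-z .$$
Then $\|\Delta\|\le2$, and $\Delta=0$ is possible only if $\sigma=\zeta$. We say that $\Delta$ *touches* a set $S$ of classes if $\Delta_j\ne0$ for some $j\in S$. Let $F$ be the event that $\Delta$ touches $\{j:z_j=0\}$.

**Lemma 2.3.** *Suppose that $\|z\|\le L^2$ and $\delta\ne0$. Let $S$ be any set of classes.*

(i) $|E\Delta_j|\le6L^{-4}$ *for every* $j$.

(ii) *If $|\delta|\ge D/2$, then* $P(\Delta\text{ touches }S)\le C_0|S|\,(P(F)+L^{-4})$.

(iii) *If $|\delta|\ge M/2$, then* $P(\Delta\text{ touches }S)\le C|S|L^{-4}$.

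*Proof.* In one step, each chain moves an item of a given class with conditional probability at most $1/m$. Therefore
$$P(\Delta\text{ touches }S)\le 2|S|\,E\sigma/m. \tag{7}$$

Let $A$ be a set of pairs (slack, move) that contains no holding move and at most one move for each slack. Then $E(\chi_t\mid\mathcal F_t)\le1/m$. On $\{t<\sigma\}$ we have $Y_t\in G$, so (6) shows that $E\sum_{t<\sigma}\chi_{t+T}$ is within $M^{-2}E\sigma$ of $\rho(A)E\sigma$. Furthermore,
$$\sum_{t<\sigma}\chi_{t+T}-\sum_{t<\sigma}\chi_t=\sum_{t<T}\chi_{\sigma+t}-\sum_{t<T}\chi_t,$$
and both sums on the right have expectation in $[0,T/m]$. Thus
$$\Big|E\sum_{t<\sigma}\chi_t-\rho(A)E\sigma\Big|\le L^{-4}+M^{-2}E\sigma. \tag{8}$$
The same estimate holds for $Y'$.

By symmetry assume $s(x)>s(y)$. Then $s(Y_t)=s(Y'_t)+|\delta|$ for all $t<\sigma$. Put $u=|\delta|\wedge D$ and
$$A=\{(s,\text{add }j):\ z_j=0,\ w_j\le s<w_j+u\}.$$
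By (W1), this set contains at most one move for each slack. Suppose that $\chi_t=1$ for some $t<\sigma$. Then $Y$ adds an item of a class $j$ with $z_j=0$, and no item of that class fits into $Y'_t$. Hence $\sigma=t+1$ and $F$ occurs. It follows that $E\sum_{t<\sigma}\chi_t\le P(F)$.

At least $m/2$ classes have $z_j=0$, and $\rho(s)\ge\theta/2$ for $s\le2M$. So $\rho(A)\ge\varepsilon u/(16M)$, and (8) yields
$$E\sigma\le\frac{32M}{\varepsilon u}\,\big(P(F)+L^{-4}\big). \tag{9}$$
For $u\ge D/2$, inequalities (7) and (9) give (ii).

In all cases $u\ge1$, so $E\sigma\le CM$. In a stationary step of $K$ the moves "add $j$" and "remove $j$" have the same probability. Applying (8) to both, we get $|E(N_j(Y_\sigma)-N_j(x))|\le3L^{-4}$. The same holds for $Y'$, and (i) follows.

Finally, let $|\delta|\ge M/2$. On $\{t<\sigma\}$ the event $s(Y_{t+T})<M/2$ has conditional probability at least $c$, by (6). This event forces $\sigma\le t+T$. Hence $E\sigma\le CT$, and (7) gives (iii). □

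**The potential.** It has three parts. The first measures the size of $z$. Let $\psi(t)=t^2/L$ for $|t|\le L$ and $\psi(t)=2|t|-L$ otherwise, and put
$$\Phi(z)=\sum_j\big(|z_j|+\psi(z_j)\big).$$
The function $\psi$ is convex with $|\psi'|\le2$. In particular, one jump changes $\Phi$ by at most $6$.

The second part measures the distance from the lattice $\Lambda=\{v\in\mathbb Z^m:v\cdot w=0\}$. Let $k(z)$ be the $\ell^1$-distance from $z$ to $\Lambda$, and put
$$g(t)=\beta\int_0^t\log^+(h/u)\,du .$$
This function is concave, nondecreasing and constant on $[h,\infty)$, and $g(1)=\beta(1+\log h)\ge7$. For integers $k\ge1$ and $k'\ge0$ with $|k'-k|\le2$ we have
$$g(k')-g(k)\ge g'(k+2)\,(k'-k)-\frac{24\beta}{k}\,1_{\{k'<k\}}. \tag{10}$$
For $k'\ge k$ this is concavity. For $k'<k$ the defect is at most $\beta\int_{(k-2)^+}^k\log\frac{k+2}{u}\,du$. The integral is at most $8/(k-2)$ if $k\ge3$, and at most $4$ if $k\le2$.

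The third part is a small credit, which lets a jump pay for the one before it. Call $z$

- *frozen* if $z\cdot w=0$,
- *cold* if $0<|z\cdot w|<D/2$,
- *warm* if $D/2\le|z\cdot w|<M/2$,
- *hot* if $|z\cdot w|\ge M/2$.

Put $r(z)=0$ for frozen and cold $z$, and $r(z)=1/2$ for hot $z$. For warm $z$, with $k=k(z)$, put
$$r(z)=\frac1{2L}+\min\Big\{g(k+2)-g(k),\ \frac{24\beta}{k}\Big\}. \tag{11}$$
The expression in (11) is less than $1/2$. The potential is
$$\Psi(z)=\Phi(z)+g(k(z))+r(z).$$
It satisfies $\Psi(0)=0$ and $\Psi(z)\ge\|z\|$. The *gain* of a jump is
$$I=\Psi(z+\Delta)-\Psi(z)+1_{\{\Delta=0\}}.$$
We have $|I|\le B$ for the constant $B=8+\beta h$.

**Lemma 2.4.** *Every co-adapted coupling started in $G\times G$ with $\|z\|\le\beta L^2$ satisfies $EI\ge1/(3L)$.*

*Proof.* Write $z'=z+\Delta$, $k=k(z)$ and $k'=k(z')$.

If $k\le h+2$, let $v=z-z^*$, where $z^*$ is a nearest point of $\Lambda$. By (W2), distinct points of $\Lambda$ are more than $2h+8$ apart, so $k'=\|v+\Delta\|$. If $k>h+2$, put $v=0$; in this case $g$ is constant on $[k-2,\infty)$. Let $S_0$ be the support of $v$, so that $|S_0|\le k$. In both cases
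$$g'(k+2)(k'-k)\ge g'(k+2)\sum_j\operatorname{sgn}(v_j)\Delta_j, \tag{12}$$
$$g(k')=g(k+\|\Delta\|)\quad\text{if }\Delta\text{ does not touch }S_0 . \tag{13}$$

Next let $S_1=\{j:|z_j|\ge L-1\}$, so that $|S_1|\le2\beta L$. For $i=0,1$ let $B_i$ be the event that $\Delta$ touches $S_i$. For $j\notin S_1$ the function $\psi$ is quadratic between $z_j$ and $z'_j$. So for $\Delta\ne0$ convexity gives
$$\Phi(z')-\Phi(z)\ge\sum_j\big(\operatorname{sgn}z_j+\psi'(z_j)\big)\Delta_j+1_F+\frac{1-1_{B_1}}{L}. \tag{14}$$
Let $\mathrm{Lin}(\Delta)$ be the sum of the right side of (12) and the linear term in (14). Its coefficients have absolute sum at most $3L^2+C$. By Lemma 2.3 (i),
$$|E\,\mathrm{Lin}(\Delta)|\le CL^{-2}\quad\text{unless $z$ is frozen.} \tag{15}$$

If $\Delta=0$, then $I=1$ and all pointwise bounds below hold. So we assume $\Delta\ne0$ when deriving them.

*Case a) Suppose that $z$ is frozen.* Then $k=0$, $k'\ge1$ and $r(z)=0$. Hence $I\ge-6+g(1)\ge1$.

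*Case b) Suppose that $z$ is cold.* By (W1) we have $|\Delta\cdot w|\ge D$, so $z'$ is warm or hot. Therefore
$$g(k')+r(z')\ \ge\ \frac1{2L}+\min\Big\{g(k'+2),\ g(k')+\frac{24\beta}{k'}\Big\}\ \ge\ \frac1{2L}+g(k)+g'(k+2)(k'-k).$$
For $k'\ge k$ the last inequality is immediate from (10). For $k'<k$ it follows from (10), $1/k'\ge1/k$ and $g(k'+2)\ge g(k)$. With (12) and (14) we obtain $I\ge\mathrm{Lin}(\Delta)+1/(2L)$. Now apply (15).

*Case c) Suppose that $z$ is warm.* We claim that
$$g(k')+r(z')-g(k)-r(z)\ \ge\ g'(k+2)\sum_j\operatorname{sgn}(v_j)\Delta_j-\frac1{2L}-\frac{48\beta}{k}1_{B_0}. \tag{16}$$
On $B_0$ this follows from (10), (11) and (12). Off $B_0$ the sum vanishes, and there are two possibilities.

- If $\|\Delta\|=2$, then (13) gives $g(k')-g(k)=g(k+2)-g(k)\ge r(z)-1/(2L)$.
- If $\|\Delta\|=1$, then $|\Delta\cdot w|\ge M$, so $z'$ is hot. Thus $r(z')\ge r(z)$, and $g(k')\ge g(k)$ by (13).

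This proves (16). Adding (14), we get
$$I\ge\mathrm{Lin}(\Delta)+1_F+\frac1{2L}-\frac1L1_{B_1}-\frac{48\beta}{k}1_{B_0}.$$
By Lemma 2.3 (ii),
$$\frac1LP(B_1)+\frac{48\beta}kP(B_0)\le50\beta C_0\big(P(F)+L^{-4}\big)=\frac12\big(P(F)+L^{-4}\big).$$
Together with (15), this gives $EI\ge1/(2L)-CL^{-2}$.

*Case d) Suppose that $z$ is hot.* By Lemma 2.3 (iii), $\Delta$ touches $S_0$ or the support of $z$ with probability at most $CL^{-2}$. If it touches neither, then $\Phi$ increases by at least $1$, the term $g(k)$ does not decrease, and $r$ decreases by at most $1/2$. Since $I\ge-B$ always, we get $EI\ge1/2-CL^{-2}$. □

*Proof of Theorem 1.3.* Put $R=\beta L^2$ and $\eta=1/(3B^2L)$. In the situation of Lemma 2.4,
$$Ee^{-\eta I}\le1-\eta EI+\eta^2B^2\le1.$$

Start in $G\times G$ with $0<\|z\|\le R$. Follow the successive jumps until $Z_t=0$, or $\|Z_t\|>R$, or $t=\zeta$. A co-adapted coupling remains co-adapted after conditioning on the past at a stopping time. So, if $I_1,I_2,\dots$ are the successive gains, the stopped process $\exp(-\eta(I_1+\dots+I_i))$ is a supermartingale. If we stop at $Z_t=0$, the gains sum to $-\Psi(z)\le-\|z\|$. Hence this outcome has probability at most $e^{-\eta\|z\|}$.

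Whenever $Z_t$ enters the ball of radius $R$ from outside, it does so at a point of norm greater than $R-2$. Summing over the possible entrance times, we obtain for every start in $G\times G$
$$P(Z_u=0\text{ for some }u\le t)\le e^{-\eta\|z\|}+t\,e^{-\eta(R-2)}+P(\zeta\le t).$$

Choose a constant $c_1\in(0,\varepsilon/8]$ with $\eta(R-2)\ge4c_1L$, and let $t_1=\lceil e^{c_1L}\rceil$. Let $G_0$ be the set of $x\in G$ from which the chain leaves $G$ by time $t_1$ with probability at most $e^{-c_1L}$. Stationarity, (4) and Markov's inequality give $\pi(X\setminus G_0)\le e^{-c_1L}$. For $x,y\in G_0$ and every co-adapted coupling,
$$P(Z_u=0\text{ for some }u\le t_1)\le e^{-\eta\|z\|}+3e^{-c_1L}. \tag{17}$$
The chains can meet only when $Z_u=0$. Since $L$ grows like a positive power of $n$, assertion (i) follows from (5) and (17).

For (ii), suppose that (3) holds, and run the coupling with kernel $\widetilde Q$. Consider the nonempty set
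$$\mathcal A=\{(x,y)\in G_0\times G_0:N(x)\ne N(y)\}.$$
By (2), each chain lies in $G_0$ at time $t_1$ with probability at least $1-2e^{-c_1L}$. So, by (17), a pair started in $\mathcal A$ is in $\mathcal A$ at time $t_1$ with probability at least
$$1-e^{-\eta}-7e^{-c_1L}\ge\eta/2 .$$
Start at a point where $d$ attains its minimum $d_*>0$ over $\mathcal A$. Iterating (3) gives $\frac\eta2d_*\le(1-\kappa)^{t_1}d_*$. Therefore $\kappa\le t_1^{-1}\log(2/\eta)$, which proves (ii). □

## 3. Proofs of Theorems 1.4 and 1.2

From the previous section we keep only the slack $s$, the measures $\mu_\theta$ and Lemma 2.1. Constants are now absolute, except in the proof of Theorem 1.2 a).

We first turn bounds on meeting times into distances. The argument is a version of dynamic programming; compare [1] and [13].

**Lemma 3.1.** *Let $t\ge1$. Suppose that from every pair of starting points some co-adapted coupling has $P(\tau>t)\le p$. Then $\gamma(X)\ge1-p^{1/t}$, and in particular $\gamma(X)\ge(1-p)/t$.*

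*Proof.* Let $\mathcal Tf(x,y)$ be the minimal expectation of $f$ over all couplings of $Q(x,\cdot)$ and $Q(y,\cdot)$. Put $d_0=1_{\{x\ne y\}}$ and $d_{j+1}=\mathcal Td_j$. By induction, $d_j(x,y)\le P(\tau>j)$ for every co-adapted coupling started in $(x,y)$. Hence $d_t\le pd_0$.

For $\eta>0$ put $f_j=d_j+\eta d_0$ and $q=(p+\eta)^{1/t}$. The $f_j$ are distances with $\mathcal Tf_j\le f_{j+1}$ and $f_t\le q^tf_0$. So $d=\min_{0\le j<t}q^{-j}f_j$ is a distance with $\mathcal Td\le qd$. Let $\eta\to0$. □

The coupling for Theorem 1.4 treats items of almost equal weight as interchangeable. The next lemma finds the right scale for this. Given an integer $\ell\ge1$, a *cell* is a nonempty set of the form $\{i:k\ell\le a_i<(k+1)\ell\}$. A packing *occupies* a cell if it contains one of its items. Put $J=\lceil n^{3/4}\rceil$.

**Lemma 3.2.** *For every knapsack there is an integer $\ell\ge1$ with the following properties.*

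(i) *With $\pi$-probability at least $1-1/n$, a packing occupies at most $4J$ cells.*

(ii) *Either $\ell=1$, or $\pi(a\cdot x\in U)\le C(\log n)^2/J$ for every interval $U$ of length $\ell$.*

*Proof.* Take $\theta=0$ if $\mu_0(X)\ge1/2$. Otherwise choose $\theta$ with $\mu_\theta(X)=1/2$. Then $\mu=\mu_\theta$ satisfies $\pi\le4n\mu$, directly in the first case and by Lemma 2.1 in the second.

Let $\ell$ be the least power of two for which the $\mu$-expected number of occupied cells is at most $2J$. Under $\mu$ the cells are occupied independently, so Chernoff's bound gives (i).

Suppose that $\ell>1$. Halving $\ell$ at most doubles the number of occupied cells, so its expectation at scale $\ell$ exceeds $J$. Call the $\mu$-expected number of packed items in a cell its *load*. Cells of load below $1/n$ contribute at most $1$ to the expected number of occupied cells. Sort the other cells into $O(\log^2n)$ families by the dyadic ranges of their size and load. Some family contributes at least $cJ/\log^2n$. Say it has $R$ cells, with sizes in $[N,2N)$ and loads in $[\nu,2\nu)$. Then both $R$ and $R\nu$ are at least $cJ/\log^2n$.

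Let $A^-$ be the union of the $\lfloor R/2\rfloor$ lightest cells of this family, and $A^+$ the union of the others. Call $x$ *regular* if it

- contains at least $R\nu/4$ items of $A^+$,
- contains at most $2R\nu$ items of $A^-$, and
- misses at least $RN/10$ items of $A^-$.

Under $\mu$ each item is packed with probability at most $1/2$. So Chernoff's bound and $\pi\le4n\mu$ show that irregular packings have $\pi$-probability at most $1/n$.

Take a regular $x\in X$ with $a\cdot x\in U$. There are at least $R^2\nu N/40$ ways to exchange a packed item $i\in A^+$ for an unpacked item $j\in A^-$, and each gives a packing $x'\in X$. Conversely, given $x'$, there are at most $3R\nu$ choices for $j$. The weight $a_i$ is then confined to an interval of length $\ell$, which leaves at most $4N$ choices for $i$. So there are at most $480|X|/R$ regular packings with $a\cdot x\in U$. □

*Proof of Theorem 1.4.* Order the items by weight and take $\ell$ from Lemma 3.2. Cut each cell into *groups* of $\lceil\sqrt n\rceil$ consecutive items, the last of which may be smaller. The *type* of a packing records, for each group, the number of packed items and their total weight rounded down to a multiple of $\ell/n$. Let $[x]$ be the set of admissible packings with the same type as $x$.

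A packing that occupies at most $4J$ cells meets at most $5J$ groups. For each group there are only polynomially many possible records. So these packings have at most $n^{CJ}$ types. After increasing $C$, Lemma 3.2 (i) gives
$$\pi([x])\ge n^{-CJ}\quad\text{with $\pi$-probability }1-o(1). \tag{18}$$

*Step 1: A shadow path.* Let $x$ and $y$ have the same type. Within each group, match the items packed only in $x$ with those packed only in $y$. This refines the pairing of disagreements used in [10]. It gives disjoint pairs $e=(i_e,j_e)$, with $i_e$ in $x$ and $j_e$ in $y$. Put $\omega_e=a_{i_e}-a_{j_e}$, so that $|\omega_e|<\ell$.

Run $Y$ from $x$ for $t_*=\lceil4n\log n\rceil$ steps. Call a pair *open* until $Y$ changes one of its two coordinates. Let $\sigma_t$ be the product of the transpositions of the pairs open at time $t$. Let $V_t$ be $Y_t$ with its coordinates permuted by $\sigma_t$. Then $V_0=y$, and when $Y$ switches item $i$ at the step from $t$ to $t+1$, the path $V$ switches item $\sigma_t(i)$. The path $V$ may leave $X$. With probability at least $1-1/n$ no pair is open at time $t_*$, and then $V_{t_*}=Y_{t_*}$.

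We claim that, for a suitable integer $u\le C\sqrt n\log^2n$, with probability $1-o(1)$,
$$|a\cdot Y_t-a\cdot V_t|\le(u-1)\ell\qquad\text{for all }t\le t_*. \tag{19}$$
For $0\le k\le n$, let $f_t(k)$ be the sum of $\omega_e$ over the open pairs with $j_e\le k$. The difference in (19) is $f_t(n)$. Since $x$ and $y$ have the same type, a complete group contributes at most $\ell/n$ in absolute value to $f_0(k)$. At most one group is incomplete, so $\|f_0\|_\infty\le3\ell\sqrt n$.

Let $k_t$ be the number of items of weight at most $s(Y_t)$. An open pair closes with probability $(1+1_{\{j_e\le k_t\}})/(2n)$. Hence
$$E\big(f_{t+1}(k)-f_t(k)\mid\mathcal F_t\big)=-\frac{f_t(k)+f_t(k\wedge k_t)}{2n}.$$
Let $\xi_t(k)$ be the martingale part of $f_t(k)$, with $\xi_0=0$. Its increments are at most $2\ell$ in absolute value. By Azuma's inequality, $\max_{t\le t_*}\|\xi_t\|_\infty\le C\ell\sqrt n\log n$ with probability $1-o(1)$. The remainder $\bar f_t=f_t-\xi_t$ satisfies
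$$\bar f_{t+1}(k)=\Big(1-\frac1{2n}\Big)\bar f_t(k)-\frac{\bar f_t(k\wedge k_t)+\xi_t(k)+\xi_t(k\wedge k_t)}{2n}.$$
Thus $\|\bar f_{t+1}\|_\infty\le\|\bar f_t\|_\infty+\|\xi_t\|_\infty/n$. Summing over $t$ proves (19).

*Step 2: The coupling.* Generate $Y$ by holding coins and uniform indices $i_t$. At each step, with probability $1-1/n$, the chain $Y'$ makes a *guided* step: it uses the same coin as $Y$ and the index $\sigma_t(i_t)$. With probability $1/n$ it makes an independent step. This coupling is co-adapted.

If $\ell>1$, call the step from $t$ to $t+1$ *bad* if $a\cdot Y_t$ or $a\cdot(Y_t+e_{i_t})$ is within $u\ell$ of $b$. If $\ell=1$, all $\omega_e$ vanish, and we call no step bad. Let $\mathcal N$ be the number of bad steps up to time $t_*$.

Condition on the coins and indices of $Y$, and suppose that (19) holds and $V_{t_*}=Y_{t_*}$. At a step that is not bad, $V_t\in X$, and $V_t+e_{\sigma_t(i_t)}$ is admissible exactly when $Y_t+e_{i_t}$ is. So a guided step takes $Y'$ from $V_t$ to $V_{t+1}\in X$.

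Now consider a maximal run of bad steps, from time $t$ to time $t'$. The packings $V_t$ and $V_{t'}$ are admissible and differ in at most $t'-t$ items. By first removing, then adding and then holding, we get a path of length $t'-t$ in $X$ between them. The chain $Y'$ follows this path by independent steps with probability at least $(2n^2)^{-(t'-t)}$. Altogether, the conditional probability that $Y'_{t_*}=Y_{t_*}$ is at least
$$(1-1/n)^{t_*}(2n^2)^{-\mathcal N}. \tag{20}$$

*Step 3: Averaging.* Choose $x$ according to $\pi$ and $y$ uniformly from $[x]$. Then $Y$ is stationary. Given $i_t$, a bad step requires $a\cdot Y_t$ to lie in one of three intervals of length $2u\ell$. By Lemma 3.2 (ii),
$$E\mathcal N\le Ct_*u\,(\log n)^2/J\le Cn^{3/4}\log^5n .$$
So with probability at least $1/2$ we simultaneously have (18), (19), $V_{t_*}=Y_{t_*}$ and $\mathcal N\le Cn^{3/4}\log^5n$.

Under $\pi\otimes\pi$, a pair $(x,y)$ of equal type has $\pi([x])$ times the probability it has in this experiment. Run the chains independently if their types differ. By (18) and (20), two chains started from $\pi\otimes\pi$ then meet by time $t_*$ with probability at least $\exp(-Cn^{3/4}\log^6n)$.

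From arbitrary starting points, first run the chains independently for $\lceil n^C\rceil$ steps. By (2), their joint law is then at least $\frac14\pi\otimes\pi$. So from every pair they meet within polynomially many steps with probability at least $\exp(-Cn^{3/4}\log^6n)$. Repeating the attempt bounds $E\tau$, and Lemma 3.1 bounds $\gamma(X)$. Small values of $n$ are covered by increasing $C$. □

*Proof of Theorem 1.2.* Part c) follows from Theorems 1.3 and 1.4.

For a) and b) we use the standard synchronous coupling. At step $t$, choose a uniform index $i_t$ and a fair bit $b_t$. Both chains set coordinate $i_t$ to $b_t$ if the result is admissible. Let $W_t$ be the walk on the whole cube that starts in $(1,\dots,1)$ and accepts all these updates, and write $|W_t|$ for its number of ones. Then $Y_t,Y_t'\le W_t$ coordinatewise. So both chains accept the $t$-th update whenever $|W_t|\le\alpha n$. They have met by the end of any time interval in which every index is chosen and $|W_t|\le\alpha n$ throughout.

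*Case a) Suppose that $\alpha>1/2$.* For $t\ge C(\alpha)n$ we have $E|W_t|\le(\alpha+\frac12)n/2$. Changing one update changes $|W_t|$ by at most $2$. By the bounded differences inequality, $|W_t|\le\alpha n$ for all $C(\alpha)n\le t\le t_2=\lceil n^{4/3}\rceil$, except with probability $\exp(-c(\alpha)n^{2/3})$. Hence
$$P(\tau>t_2)\le n(1-1/n)^{t_2-O(n)}+e^{-c(\alpha)n^{2/3}}=e^{-(1+o(1))t_2/n}.$$
Lemma 3.1 gives $\gamma_n(\alpha)\ge(1-o(1))/n$. Conversely, the full cube satisfies Assumption 1.1 and has $\gamma\le\lambda_1=1/n$.

*Case b) Suppose that $\alpha=1/2$.* Let $t_3=\lceil2n\log n\rceil$. With probability at least $1/2$, every index is chosen both in $[1,t_3]$ and in $(t_3,2t_3]$. Condition on such a sequence of indices. For $t\ge t_3$, the vector $W_t$ is uniform on the cube and is an increasing function of the bits.

Cut $(t_3,2t_3]$ into $O(\log n)$ intervals of length at most $n/100$. On an interval with left end $t'$,
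$$|W_t|-|W_{t'}|=\sum_{t'<j\le t}\big(b_j-\tfrac12\big)-\sum_{t'<j\le t}\big(b'_j-\tfrac12\big),$$
where $b'_j$ is the bit overwritten at step $j$. No bit is overwritten twice, so each sum has independent centred terms. By Kolmogorov's inequality, each sum ever reaches $\sqrt n/4$ in absolute value with probability at most $0.04$. Also $P(|W_{t'}|\le(n-\sqrt n)/2)\ge0.15$. So $|W_t|\le n/2$ throughout the interval with probability at least $0.07$.

These events are decreasing in the bits. By Harris' inequality [8], decreasing events of independent bits are positively correlated, so they all occur with probability at least $n^{-C}$. Thus $P(\tau\le2t_3)\ge n^{-C}/2$ from every pair of starting points. Repetition and Lemma 3.1 complete the proof. □

## Appendix A. The Weights and the Ideal Slack

Here we prove Lemma 2.2, in the notation of Section 2.

*Choice of the weights.* Let $w_j=M+2(j-1)D+U_j$, where the $U_j$ are independent and uniform on $\{0,\dots,D-1\}$. Then $w_j\in[M,(1+\varepsilon)M]$ and (W1) holds. For fixed $v\ne0$ we have $P(v\cdot w=0)\le1/D$. So (W2) fails with probability at most $(2m+1)^H/D=o(1)$.

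We next show that, with probability $1-o(1)$,
$$\frac1m\sum_{j=1}^m\cos\frac{2\pi kw_j}{q}\le1-c\qquad\text{for all integers }M\le q\le2M,\ 0<k<q. \tag{21}$$
Let $\langle\xi\rangle$ be the distance from $\xi$ to $\mathbb Z$. For $N\ge2$ we have the elementary bound
$$\varphi_N(\xi):=\Big|\frac1N\sum_{j=0}^{N-1}e^{2\pi ij\xi}\Big|\le1-c\min\{1,N\langle\xi\rangle\}^2 .$$
With $\xi=k/q$, the left side of (21) has expectation at most $\varphi_D(\xi)\varphi_m(2D\xi)$. If $\langle\xi\rangle\ge1/(4D)$, the first factor is at most $1-c$. Otherwise
$$m\langle2D\xi\rangle=2mD\langle\xi\rangle\ge mD/M\ge\varepsilon/3,$$
and the second factor is at most $1-c$. By Hoeffding's inequality, (21), with a smaller $c$, fails with probability at most $4M^2e^{-cm}=o(1)$. Fix weights satisfying (W1), (W2) and (21).

*The spectral gap of $K$.* For $f\in L^2(\rho)$ put
$$\mathcal E_j(f)=\sum_s\rho(s)\big(f(s+w_j)-f(s)\big)^2 .$$
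The Dirichlet form of $K$ is $\mathcal E(f)=\frac1{2m}\sum_jp_j\mathcal E_j(f)$. So the average of the $\mathcal E_j(f)$ is at most $6\mathcal E(f)$. Choose $i$ with $\mathcal E_i(f)\le6\mathcal E(f)$, and let $q=w_i$. Write $f=f_1+f_2$, where $f_1(s)=f(s\bmod q)$.

The function $f_2$ vanishes on $[0,q)$, and $f_2(s+q)-f_2(s)=f(s+q)-f(s)$. Hence, in $L^2(\rho)$,
$$\|f_2\|_2=e^{-\theta q/2}\|f_2(\cdot+q)\|_2\le e^{-\varepsilon/2}\big(\|f_2\|_2+\mathcal E_i(f)^{1/2}\big).$$
Thus $\|f_2\|_2^2\le C\mathcal E(f)$. Since $\mathcal E_j(f_2)\le C\|f_2\|_2^2$ for every $j$, we also get $\frac1m\sum_j\mathcal E_j(f_1)\le C\mathcal E(f)$.

The function $f_1$ is $q$-periodic, and the image of $\rho$ in $\mathbb Z/q\mathbb Z$ is within a factor $2$ of the uniform measure. By Parseval's identity on $\mathbb Z/q\mathbb Z$ and (21),
$$\operatorname{Var}_\rho(f_1)\le\frac Cm\sum_j\mathcal E_j(f_1).$$
Therefore $\operatorname{Var}_\rho(f)\le2\operatorname{Var}_\rho(f_1)+2\|f_2\|_2^2\le C\mathcal E(f)$. So $K$ has spectral gap at least $c$.

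The chain $K$ holds with probability at least $1/2$, so its spectrum is nonnegative. For $s\le LM$ it follows that
$$\|K^T(s,\cdot)-\rho\|_{TV}\le\rho(s)^{-1/2}(1-c)^T\le C\sqrt M\,e^{\varepsilon L/2-cL^2}\le M^{-3},$$
because $M$ is polynomial in $L$. This is (W3). □
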